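# Fast Rates and Oracle Inequalities for Model Selection without Nesting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett (2008) showed that, for models ordered by inclusion, fast-rate bounds on estimation error can serve as complexity penalties, and that the resulting oracle inequality has leading constant one. We determine exactly how far the inclusion assumption can be relaxed. Call a family of models $K$-directed if any two functions lie in a common model whose error bound is at most $K$ times the larger of their own. Under Bartlett's conditions on the data, four passes of complexity penalization give an oracle inequality with leading constant one for every such family, with a remainder of $81K^3$ times the error bound. Conversely, if a family is not $K$-directed for any $K$, these conditions give no such inequality for any method. The exponent $3$ is optimal, and a single pass suffices for all $K$-directed families if and only if $K<4/3$. Under an additional variance condition, we give an oracle inequality for arbitrary families, together with a lower bound for every family. For convex classes and strongly convex losses, it shows that two models of dimension $d$ need only lie in a common model of dimension $O(d^2)$, and we show that the square is optimal. In particular, ordinary penalization selects among regular histograms with leading constant one and a fast rate.

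## 1 Introduction

Suppose that we observe independent copies $Z_1,\dots,Z_n$ of a random variable $Z$, and that each candidate function $f$ incurs a non-negative loss $\ell_f(Z)$. In prediction problems, $Z=(X,Y)$ and $\ell_f(Z)=\ell(Y,f(X))$. Write $R(f)=\mathbf E\ell_f(Z)$ for the risk, assumed finite, and $\hat R(f)=n^{-1}\sum_i\ell_f(Z_i)$ for the empirical risk. We are given countably many classes $\mathcal F_k$, with union $\mathcal F$. We assume that $R$ and $\hat R$ have minimizers $f_k^*$ and $\hat f_k$ in $\mathcal F_k$, and put
$$R_k=R(f_k^*),\qquad \hat R_k=\hat R(\hat f_k).$$

Fast rates within a class usually come from a comparison of true and empirical regrets. For a constant $a>1$ and positive numbers $\epsilon_k$, one shows that with high probability, for all $k$ and all $f\in\mathcal F_k$,
$$R(f)-R(f_k^*)\le a\big(\hat R(f)-\hat R(f_k^*)\big)+\epsilon_k, \tag{1}$$
$$\hat R(f)-\hat R(f_k^*)\le a\big(R(f)-R(f_k^*)\big)+\epsilon_k. \tag{2}$$
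For a bounded convex class of dimension $d_k$ and a Lipschitz, strongly convex loss, $\epsilon_k$ is of order $d_k/n$, up to logarithms (Bartlett et al., 2005; Bartlett, 2008). Condition (1) gives $R(\hat f_k)\le R_k+\epsilon_k$. We would like to select $f_n$ from among the $\hat f_k$ so that
$$R(f_n)\le\inf_k\,(R_k+C\epsilon_k). \tag{3}$$
The approximation error enters (3) with coefficient one. This is demanding, because each $R_k$ can typically be estimated only to accuracy $n^{-1/2}$, which may be far larger than $\epsilon_k$.

*Penalization* with penalties $p_k$ returns $\hat f_m$, where $m$ minimizes $\hat R_k+p_k$. The following is the main result (Theorem 4) of Bartlett (2008).

**Theorem 1** (Bartlett). *Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ and $\epsilon_1\le\epsilon_2\le\cdots$. Whenever (1) and (2) hold with $a=2$, penalization with $p_k=7\epsilon_k/2$ satisfies (3) with $C=9$.*

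Related results for nested classes are given by Koltchinskii (2006, 2011) and, under computational constraints, by Agarwal et al. (2012). Some structural assumption is needed, since choosing between two fixed functions can already cost $n^{-1/2}$ (see Lee et al., 1998; Lecué, 2007). Arlot and Bartlett (2011) prove, for the related problem of margin adaptivity, a positive result for nested classes and a negative one for two singletons, and ask where the boundary lies.

For families that are not nested, the fast-rate results we know of take one of two routes. The first allows a coefficient larger than one in front of the approximation error (Koltchinskii, 2006; Arlot and Massart, 2009; Lecué and Mendelson, 2012). The second replaces selection by aggregation, using convexity of the loss to form mixtures of the fitted functions (Audibert, 2007; Rigollet and Tsybakov, 2011; Lecué and Rigollet, 2014).

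In this note, we characterize the families for which (3) can be obtained from (1) and (2). We assume no convexity or linear structure, and our method returns one of the $\hat f_k$. It repeats the penalization with decreasing penalties, each time considering only the classes that contain the current choice. The idea of refitting over sets that contain a first-stage minimizer comes from Audibert's (2007) star algorithm, where the sets are line segments; see also the greedy iterations of Dai et al. (2012). We then show how much more is possible when a variance condition is added to (1) and (2).

## 2 Oracle inequalities

By a *family* we mean the classes $\mathcal F_k$ together with the numbers $\epsilon_k$. We assume that only finitely many $\epsilon_k$ lie below any given bound. In Theorems 2 and 4(i), this serves only to ensure that the penalized minima are attained.

For $K\ge1$, call the family **$K$-directed** if, for all $j,k$ and all $f\in\mathcal F_j$ and $g\in\mathcal F_k$, there is an $l$ with
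$$f,g\in\mathcal F_l\qquad\text{and}\qquad\epsilon_l\le K\max\{\epsilon_j,\epsilon_k\}.$$
The families in Theorem 1 are $1$-directed. If classes are indexed by the subsets $S$ of a set of variables or knots, with $\mathcal F_S\cup\mathcal F_{S'}\subseteq\mathcal F_{S\cup S'}$ and $\epsilon_{S\cup S'}\le\epsilon_S+\epsilon_{S'}$, then the family is $2$-directed.

Set $T=\lceil a^2-1\rceil$ and $c_t=(1+a)(3K)^{T-t}$ for $0\le t\le T$. Define
$$m_0=\arg\min_k\big(\hat R_k+c_0\epsilon_k\big),\qquad
m_t=\arg\min_{k:\ \hat f_{m_{t-1}}\in\mathcal F_k}\big(\hat R_k+c_t\epsilon_k\big)\quad(1\le t\le T),$$
breaking ties arbitrarily.

**Theorem 2.** *Let the family be $K$-directed. Whenever (1) and (2) hold, $f_n=\hat f_{m_T}$ satisfies*
$$R(f_n)\le\inf_k\Big(R_k+2(1+1/a)(3K)^T\epsilon_k\Big).$$
*In particular, for $a=2$ the method makes four passes and satisfies (3) with $C=81K^3$.*

Like Theorem 1, this is a deterministic implication, so its conclusion is at least as probable as (1) and (2). To state the converse, define a *rule* for a family to be any map that takes the function $\hat R$ to an element $f_n$ of $\mathcal F$. Say that the rule *guarantees* $C$ if (3) holds for every pair of non-negative functions $R,\hat R$ on $\mathcal F$ that attain their minima on each class and satisfy (1) and (2).

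**Theorem 3.**

*(i) For any family, if some rule guarantees $C\ge1$, then the family is $C$-directed.*

*(ii) For every $K\ge1$ there is a finite $K$-directed family for which no rule guarantees a constant smaller than*
$$\Big(1-\frac{T-1}{a^2-1}\Big)K^T.$$
*For $a=2$, this is $K^3/3$.*

Thus a family admits a guarantee of the form (3) if and only if it is $K$-directed for some $K$. For $a=2$, the optimal constant over $K$-directed families lies between $K^3/3$ and $81K^3$. For $a\le\sqrt2$, two passes suffice, and the optimal $C\ge1$ for each individual family is within a factor $12$ of its smallest $K$.

The next theorem shows when the extra passes are needed. The threshold $a^2/(a^2-1)$ equals $4/3$ for $a=2$.

**Theorem 4.**

*(i) If the family is $K$-directed with $K<a^2/(a^2-1)$, then penalization with*
$$p_k=c\epsilon_k,\qquad c=\frac{(1+a)K}{1-(a^2-1)(K-1)},$$
*guarantees $K(ac+1)$.*

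*(ii) For $K=1$ this constant is $a^2+a+1$. For any smaller constant, there is a nested family for which no rule guarantees it.*

*(iii) For every $K\ge a^2/(a^2-1)$, there is a $K$-directed family for which penalization guarantees no finite constant, whatever fixed penalties $p_k\ge0$ are used.*

In the setting of Theorem 1, then, the penalty $3\epsilon_k$ reduces the constant from $9$ to $7$, and $7$ is optimal.

The negative statements above concern what can be deduced from (1) and (2) alone. These conditions are usually derived from a variance bound, and using that bound directly allows many more families. Suppose that the loss takes values in $[0,1]$ and that, for some $B\ge1$,
$$\operatorname{var}\big(\ell_f(Z)-\ell_{f_k^*}(Z)\big)\le B\,\big(R(f)-R_k+\epsilon_k\big)\qquad\text{for all $k$ and } f\in\mathcal F_k. \tag{4}$$
With the convention $\min\emptyset=\infty$, define
$$\epsilon_{jk}=\min\Big\{1,\ \sup_{f\in\mathcal F_j,\,g\in\mathcal F_k}\ \min\{\epsilon_l: f,g\in\mathcal F_l\}\Big\}.$$

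**Theorem 5.** *Consider any family and any $[0,1]$-valued loss satisfying (4). Fix $\delta\in(0,1)$ and numbers $0<\tau_k\le\epsilon_k\le r_k$ such that $\sum_ke^{-n\tau_k}\le\delta$ and*
$$r_j+r_k\ge\sqrt{\epsilon_{jk}(\tau_j+\tau_k)}\qquad\text{for all }j,k. \tag{5}$$
*With probability at least $1-\delta$, both of the following statements are true.*

*(i) Let $m$ minimize $\hat R_k+16a^2Br_k$, and let $m'$ minimize $\hat R_k+(1+a)\epsilon_k$ over the classes containing $\hat f_m$. If (1) and (2) hold, then*
$$R(\hat f_{m'})\le\inf_k\big(R_k+32a^2Br_k\big).$$

*(ii) If $r_k=A\epsilon_k$ for a constant $A\ge1$ and (1) holds, then penalization with $p_k=20aA^2B\epsilon_k$ satisfies $R(f_n)\le\inf_k(R_k+2p_k)$.*

Condition (5) always holds with the slow rate $r_k=\epsilon_k+\sqrt{\tau_k}$. For a $K$-directed family it holds with $r_k=\sqrt K\epsilon_k$, so under (4) one pass is enough for every $K$. In general, the cost of comparing two classes is the geometric mean of a confidence term and the error bound of a common class. The next theorem shows that this cost is unavoidable for every family.

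**Theorem 6.** *Fix a family, numbers $r_k\ge\epsilon_k$, and $0<\delta\le1/25$. Suppose that $\tau=n^{-1}\log(1/\delta)$ is at most $1$ and at most every $\epsilon_k$. Suppose also that for every $[0,1]$-valued loss there is an estimator $f_n\in\mathcal F$ such that*
$$\Pr\Big(R(f_n)\le\inf_k(R_k+r_k)\Big)\ge1-2\delta$$
*under every distribution for which (4) holds with $B=1$ and (1), (2) hold with probability at least $1-\delta$. Then*
$$\max\{r_j,r_k\}\ge\frac{a-1}{6a^2}\sqrt{\epsilon_{jk}\,\tau}\qquad\text{for all }j,k.$$

If there are at most $1/\delta$ classes and every $\epsilon_k\ge2\tau$, we can take $\tau_k=2\tau$ in Theorem 5. In that case, (5) describes all the attainable remainders $r_k\ge\epsilon_k$, up to a constant factor.

Finally, we specialize to convex classes. Let $\ell:[0,1]^2\to[0,1]$ satisfy, for some $L,\mu>0$ and all $y,u,v$,
$$|\ell(y,u)-\ell(y,v)|\le L|u-v|,\qquad
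\frac{\ell(y,u)+\ell(y,v)}2-\ell\Big(y,\frac{u+v}2\Big)\ge\mu(u-v)^2.$$

**Corollary 7.** *For such a loss and any $A\ge1$, there is a constant $c$ with the following property. Let $n\ge3$, and suppose there are at most $n^A$ classes, each a convex set of $[0,1]$-valued functions in a linear space of dimension $d_k\ge1$. Suppose that whenever $d_j,d_k\le\sqrt n$, there is an $l$ with*
$$\mathcal F_j\cup\mathcal F_k\subseteq\mathcal F_l,\qquad d_l\le A\max\{d_j,d_k\}^2.$$
*Then with probability at least $1-1/n$, penalization with $p_k=c\,d_k\log n/n$ satisfies*
$$R(f_n)\le\inf_k\Big(R_k+\frac{2c\,d_k\log n}{n}\Big).$$

For example, for $1\le k\le n$ let $\mathcal F_k$ consist of the $[0,1]$-valued functions that are constant on each of $k$ equal bins of $[0,1)$. These classes are not nested, but $\mathcal F_j\cup\mathcal F_k\subseteq\mathcal F_{j\cdot k}$ when $j,k\le\sqrt n$, so the corollary applies. Sample splitting followed by aggregation is known to give this rate with a mixture of histograms (Lecué and Rigollet, 2014). The corollary shows that choosing the number of bins by penalization already gives it.

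Theorem 6 uses a loss constructed for the purpose. The square root also appears with the quadratic loss and convex classes.

**Theorem 8.** *There is a universal $c>0$ such that the following holds for the quadratic loss and all integers $1\le D\le cn$. Let $\mathcal F_3$ be the class of all functions from $\{1,\dots,D\}$ to $[0,1]$. There are singletons $\mathcal F_1,\mathcal F_2\subset\mathcal F_3$ such that every method that returns one of $\hat f_1,\hat f_2,\hat f_3$ has, for some distribution,*
$$\Pr\Big(R(f_n)\ge\min\{R_1,R_2\}+c\sqrt D/n\Big)\ge1/8.$$

Hence the exponent $2$ in Corollary 7 cannot be replaced by any $\alpha>2$, whatever selection method is used. Indeed, with $D=\lfloor cn\rfloor$ and $d_1=d_2=\lceil D^{1/\alpha}\rceil$, the conclusion would contradict Theorem 8 for large $n$.

## 3 Proofs

Throughout, write
$$b=1+a,\qquad\gamma=a^2-1,\qquad\Psi(f)=aR(f)-\hat R(f).$$
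We start by combining (1) and (2) into a comparison between any two members of a class.

**Lemma 9.** *Let $f,g\in\mathcal F_k$. If (1) holds, then*
$$R(f)-R_k\le a\big(\hat R(f)-\hat R_k\big)+\epsilon_k. \tag{6}$$
*If (2) also holds, then*
$$\Psi(f)-\Psi(g)\le\gamma\big(\hat R(f)-\hat R_k\big)+b\epsilon_k. \tag{7}$$

*Proof.* Since $\hat R(f_k^*)\ge\hat R_k$, (1) implies (6). Multiply (1) for $f$ by $a$, add (2) for $g$, and rearrange to get
$$\Psi(f)-\Psi(g)\le\gamma\big(\hat R(f)-\hat R(f_k^*)\big)+b\epsilon_k.$$
This implies (7) for the same reason. □

Now consider the method of Theorem 2. Write $g_t=\hat f_{m_t}$ and $e_t=\epsilon_{m_t}$, and let $u_t=\hat R(g_{t-1})-\hat R(g_t)$ be the empirical gain in pass $t$. The next lemma says that a pass cannot increase $\Psi$ by much, and that a small gain means $\Psi$ was already small.

**Lemma 10.** *Suppose that (1) and (2) hold. For $1\le t\le T$, we have $\Psi(g_t)-\Psi(g_{t-1})\le be_t$. Moreover, if $\mathcal F_l$ contains $g_{t-1}$ and $f$, then*
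$$\Psi(g_{t-1})-\Psi(f)\le T\big(u_t+c_t(\epsilon_l-e_t)\big)+b\epsilon_l.$$

*Proof.* The class $\mathcal F_{m_t}$ contains $g_{t-1}$ and has empirical minimizer $g_t$, so (7) gives the first claim. Since $l$ is eligible in pass $t$, we have $\hat R(g_t)+c_te_t\le\hat R_l+c_t\epsilon_l$. Therefore
$$0\le\hat R(g_{t-1})-\hat R_l\le u_t+c_t(\epsilon_l-e_t).$$
The second claim follows from (7) for $\mathcal F_l$, because $\gamma\le T$. □

Averaging over the $T$ passes removes the factor $T$, and the gains then telescope.

*Proof of Theorem 2.* Fix $j$. For each $1\le t\le T$, some class contains $g_{t-1}$ and $f_j^*$ and has error bound $\eta_t\le K(e_{t-1}+\epsilon_j)$. By Lemma 10,
$$\Psi(g_T)-\Psi(f_j^*)\le T\big(u_t+c_t(\eta_t-e_t)\big)+b\eta_t+b\sum_{s=1}^Te_s.$$
Averaging over $t$, and using $b/T\le b$, gives
$$\Psi(g_T)-\Psi(f_j^*)\le\hat R(g_0)-\hat R(g_T)+\sum_{t=1}^T\big((c_t+b)\eta_t-(c_t-b)e_t\big).$$
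The term $-\hat R(g_T)$ appears on both sides and cancels. The choice of $m_0$ gives $\hat R(g_0)-\hat R(f_j^*)\le c_0(\epsilon_j-e_0)$. Since $b\le c_t$, we obtain
$$a\big(R(g_T)-R_j\big)\le c_0(\epsilon_j-e_0)+\sum_{t=1}^T\big(2Kc_t(e_{t-1}+\epsilon_j)-(c_t-b)e_t\big).$$

Recall that $c_{t-1}=3Kc_t$. On the right, the coefficient of $e_0$ is $-c_0/3$. For $1\le t<T$, the coefficient of $e_t$ is $b-c_t/3\le0$. The coefficient of $e_T$ is zero. The coefficient of $\epsilon_j$ is
$$c_0+2K\sum_{t=1}^Tc_t\le c_0\Big(1+\frac{2K}{3K-1}\Big)\le2c_0.$$
Thus $R(g_T)\le R_j+2c_0\epsilon_j/a$, as claimed. □

In the lower bounds, we write $\rho=R(f)-R(f_k^*)$ and $\hat\rho=\hat R(f)-\hat R(f_k^*)$ for the regrets of a member $f$ of the class under discussion. Conditions (1) and (2) then read $\rho\le a\hat\rho+\epsilon_k$ and $\hat\rho\le a\rho+\epsilon_k$.

*Proof of Theorem 3.* (i) Suppose the family is not $C$-directed. Then there are $f\in\mathcal F_j$, $g\in\mathcal F_k$ and a finite $\Delta>C\max\{\epsilon_j,\epsilon_k\}$ such that every class containing both $f$ and $g$ has error bound at least $\Delta$. Since $C\ge1$, we have $f\ne g$.

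Put $M=a\Delta/(a-1)$. Let $\hat R$ be zero at $f$ and $g$, and $M$ elsewhere. By symmetry, we may assume that the rule does not return $f$. Let $R(f)=0$, $R(g)=\Delta$, and $R=M$ elsewhere.

On a class that does not contain $g$, we have $R=\hat R$. In a class that contains $g$ but not $f$, every other member has $\hat\rho=M$ and $\rho=M-\Delta=M/a$. In a class that contains both, $g$ has $\hat\rho=0$ and $\rho=\Delta$, and all other members have $\rho=\hat\rho$. So (1) and (2) hold in every class. But $R(f_n)\ge\Delta>R_j+C\epsilon_j$.

(ii) Let $s=T-1$. The elements of $\mathcal F$ are the pairs $(S,i)$, where $0\le i\le s$ and $S$ is a non-empty subset of $\{1,\dots,2^s+1\}$ with $|S|\le2^i$. Call $i$ the level of $(S,i)$. To each $(S,i)\in\mathcal F$ associate the class
$$\mathcal F_{S,i}=\{(S,i)\}\cup\{(S',i')\in\mathcal F: S'\subseteq S,\ i'<i\},$$
with error bound $K^i$. Include also the class $\mathcal F$ itself, with error bound $K^T$.

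A class containing an element of level $i$ has error bound at least $K^i$. Two elements $(S,i)$ and $(S',i')$ with $i'\le i$ lie in $\mathcal F_{S\cup S',i+1}$ if $i<s$, and in $\mathcal F$ if $i=s$. So the family is $K$-directed.

Put $u=aK^T/\gamma$ and $\hat R(S,i)=(s-i)u$. Suppose the rule returns $(S_0,i_0)$. Since $|S_0|\le2^s$, we can choose $\omega\in\{1,\dots,2^s+1\}\setminus S_0$. Define
$$R(S,i)=\frac{\hat R(S,i)+\gamma u\,\mathbf 1[\omega\notin S]}{a}.$$
In $\mathcal F_{S,i}$, the element $(S,i)$ minimizes both risks. Every other member has $\hat\rho\ge u$, and hence
$$\hat\rho/a\le\rho\le(\hat\rho+\gamma u)/a\le a\hat\rho.$$
In the class $\mathcal F$, both risks vanish at $(\{\omega\},s)$, and $\hat\rho/a\le\rho\le\hat\rho/a+K^T$. Thus (1) and (2) hold.

Now $R(f_n)\ge K^T$, whereas $\mathcal F_{\{\omega\},0}$ has error bound $1$ and minimal risk $su/a=sK^T/\gamma$. So (3) requires $C\ge(1-s/\gamma)K^T$. □

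For a single pass, we follow Bartlett (2008) in distinguishing two cases, according to whether the selected class is simpler or more complex than its competitor.

*Proof of Theorem 4.* (i) Let $m$ be the selected index and fix $j$. Choose $\mathcal F_l$ containing $\hat f_m$ and $f_j^*$, with $\epsilon_l\le K\max\{\epsilon_j,\epsilon_m\}$. The choice of $m$ gives
$$\hat R_m-\hat R_l\le c(\epsilon_l-\epsilon_m),\qquad \hat R_m-\hat R(f_j^*)\le c(\epsilon_j-\epsilon_m).$$
If $\epsilon_m\le\epsilon_j$, then (6) gives
$$R(\hat f_m)-R_j\le R(\hat f_m)-R_l\le(ac+1)\epsilon_l\le K(ac+1)\epsilon_j.$$
If $\epsilon_m>\epsilon_j$, then (7) and the definition of $c$ give the stronger bound
$$a\big(R(\hat f_m)-R_j\big)\le c(\epsilon_j-\epsilon_m)+\gamma c(K-1)\epsilon_m+bK\epsilon_m=c\epsilon_j.$$

(ii) Given $C<a^2+a+1$, choose $v\in(1,1+a)$ with $av+1>C$. Let $\mathcal F_1=\{g\}$ and $\mathcal F_2=\{g,h,h'\}$. Take $\epsilon_2=1$, and take $\epsilon_1\in(0,1)$ with $C\epsilon_1<1-(v-1)/a$. Listing values in the order $(g,h,h')$, let $\hat R=(v,0,0)$.

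If the rule returns $g$, take $R=(av+1,0,0)$. Then (3) fails at $k=2$. Otherwise we may assume that it returns $h$, and we take $R=((v-1)/a,1,0)$. Then (3) fails at $k=1$. Both choices satisfy (1) and (2).

(iii) Let $\mathcal F=\{q_0,q_1,h_0,h_1,\dots\}$, where $q_0,q_1$ have level $0$ and $h_i$ has level $i$. The classes are:

- the singletons $\{q_0\}$ and $\{q_1\}$, with error bound $1$;
- the triples $\{q_{i\bmod2},h_i,h_{i+1}\}$ for $i\ge0$, with error bound $K^{i+1}$;
- every pair not contained in one of these triples, with error bound $K^{i+1}$, where $i$ is the larger of the two levels.

A class containing an element of level $i$ has error bound at least $K^i$, so the family is $K$-directed. Each triple meets every other class in at most one element.

Suppose that penalization with penalties $p_k\ge0$ guarantees $C>0$. Its output minimizes $\hat R(f)+p(f)$ over $\mathcal F$, where $p(f)=\inf\{p_k:f\in\mathcal F_k\}$. Put $P_i=p(h_i)$, and fix $i$ with $\eta=K^{i+1}\ge2C$.

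We shall specify risks on $(q_{i\bmod2},h_i,h_{i+1})$, and set $R=\hat R=M$ elsewhere. For sufficiently large $M$, no element with empirical risk $M$ is selected. Also, because $a>1$, (1) and (2) then hold in every class other than this triple.

First, we claim that $P_i\ge\eta/(2a)$. Otherwise choose $v$ with $P_i<v<\eta/(2a)$, and take
$$\hat R=(v,0,M),\qquad R=(0,\eta-av,M).$$
These satisfy (1) and (2) for large $M$. The method selects $h_i$, whose risk exceeds $\eta/2\ge C$. This contradicts (3) for the class $\{q_{i\bmod2}\}$.

Next, suppose that $P_{i+1}>P_i$. For $0<u<P_{i+1}-P_i$ and $v>\max\{P_{i+1},\eta\}$, take
$$\hat R=(v,u,0),\qquad R=\big((v-\eta)/a,\ au+\eta,\ 0\big).$$
Again (1) and (2) hold and $h_i$ is selected. So (3) gives $au+\eta\le(v-\eta)/a+C$, and hence $a^2u\le v-\eta$. Passing to the limit in $u$ and $v$,
$$0<a^2(P_{i+1}-P_i)\le\max\{P_{i+1}-\eta,0\}.$$
Since $K\ge a^2/\gamma$, it follows that $P_{i+1}\le KP_i-\eta/\gamma$.

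If instead $P_{i+1}\le P_i$, then $K-1\ge1/\gamma$ and the first claim give $P_{i+1}\le KP_i-\eta/(2a\gamma)$. In both cases,
$$\frac{P_{i+1}}{K^{i+1}}\le\frac{P_i}{K^i}-\frac1{2a\gamma}.$$
This holds for all large $i$, which is impossible because $P_i\ge0$. □

We turn to the variance condition. In the next lemma, a common class is used only to bound the variance of a loss difference. This is why its error bound enters under a square root.

**Lemma 11.** *In the setting of Theorem 5, there is an event of probability at least $1-\delta$ on which (1) implies the following. For all $j,m$ with $R(\hat f_m)\ge R_j-2\epsilon_m$,*
$$R(\hat f_m)-R_j\le\hat R_m-\hat R_j+6B(\epsilon_j+\epsilon_m)+\sqrt{8BV(\tau_j+\tau_m)}.$$
*Here we may take $V=1$, or $V=R(\hat f_m)-R_l+\epsilon_l$ for any class $\mathcal F_l$ containing $\hat f_m$ and $f_j^*$.*

*Proof.* Let $\sigma(f,g)$ be the standard deviation of $\ell_f(Z)-\ell_g(Z)$. This is a pseudometric bounded by $1$. Write $\tau=\tau_j+\tau_m$. By Bernstein's inequality,
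$$R_m-R_j\le\hat R(f_m^*)-\hat R(f_j^*)+\sigma(f_m^*,f_j^*)\sqrt{2\tau}+\tau$$
except with probability $e^{-n\tau}$. These probabilities sum over $j,m$ to at most $\delta^2\le\delta$. We work on the event that all these inequalities hold.

Since $a>1$, (1) implies
$$R(\hat f_m)-R_m\le\hat R_m-\hat R(f_m^*)+\epsilon_m\le\epsilon_m.$$
By (4), therefore, $\sigma(\hat f_m,f_m^*)\le\sqrt{2B\epsilon_m}$. Combining these bounds with $\tau\le\epsilon_j+\epsilon_m$ gives
$$R(\hat f_m)-R_j\le\hat R_m-\hat R_j+4B(\epsilon_j+\epsilon_m)+\sigma(\hat f_m,f_j^*)\sqrt{2\tau}.$$
The claim for $V=1$ follows. For the other choice of $V$, note that $R_j-R_l+\epsilon_l\le V+2\epsilon_m$. The triangle inequality through $f_l^*$, together with (4), gives
$$\sigma(\hat f_m,f_j^*)\le\sqrt{BV}+\sqrt{B(V+2\epsilon_m)}\le2\sqrt{BV}+\sqrt{2B\epsilon_m}.$$
Substituting this and using $2\sqrt{B\epsilon_m\tau}\le2B(\epsilon_j+\epsilon_m)$ completes the proof. □

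*Proof of Theorem 5.* Work on the event of Lemma 11. Fix $j$, let $m$ be the index chosen in the first (or only) pass, and write $\tau=\tau_j+\tau_m$. If $\epsilon_{jm}<1$, choose $\mathcal F_l$ containing $\hat f_m$ and $f_j^*$ with $\epsilon_l\le\epsilon_{jm}$, and let $V=R(\hat f_m)-R_l+\epsilon_l$. If $\epsilon_{jm}=1$, let $V=1$.

(i) For every class $\mathcal F_k$ containing $\hat f_m$, (7) for $\mathcal F_{m'}$ and the choice of $m'$ give
$$a\big(R(\hat f_{m'})-R(\hat f_m)\big)\le\hat R_{m'}+b\epsilon_{m'}-\hat R_m\le\hat R_k+b\epsilon_k-\hat R_m.$$
Taking $k=m$ shows that $R(\hat f_{m'})\le R(\hat f_m)+2\epsilon_m$. So we may assume that $R(\hat f_m)\ge R_j-2\epsilon_m$.

If $\epsilon_{jm}<1$, we can also take $k=l$. By (6), $\hat R_m-\hat R_l\ge(V-2\epsilon_l)/a$, and hence
$$R(\hat f_{m'})-R(\hat f_m)\le4\epsilon_{jm}-V/a^2.$$
Let $H=\max\{V/a^2-4\epsilon_{jm},0\}$, which is zero if $\epsilon_{jm}=1$. In all cases,
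$$R(\hat f_{m'})\le R(\hat f_m)+2\epsilon_m-H,\qquad V\le a^2(H+4\epsilon_{jm}).$$

Write $r=r_j+r_m$, so that $r\ge\epsilon_j+\epsilon_m\ge\tau$. By (5) and the arithmetic-geometric mean inequality,
$$\sqrt{8BV\tau}\le a\sqrt{8BH\tau}+a\sqrt{32B\epsilon_{jm}\tau}\le H+2a^2B\tau+6a\sqrt B\,r\le H+8a^2Br.$$
When we apply Lemma 11, the terms in $H$ cancel, leaving
$$R(\hat f_{m'})-R_j\le16a^2B(r_j-r_m)+(2+6B+8a^2B)\,r\le32a^2Br_j.$$

(ii) Put $c=20aA^2B$. We may assume that $R(\hat f_m)\ge R_j$. If $\epsilon_{jm}<1$, then $\hat R_m-\hat R_l\le c\epsilon_l$, and (6) gives $V\le(ac+2)\epsilon_{jm}$. The same bound is trivial if $\epsilon_{jm}=1$. Lemma 11 and (5) now give
$$R(\hat f_m)-R_j\le c(\epsilon_j-\epsilon_m)+\Big(6B+A\sqrt{8B(ac+2)}\Big)(\epsilon_j+\epsilon_m).$$
The factor in large parentheses is at most $(6+\sqrt{176})aA^2B\le c$. So the right side is at most $2c\epsilon_j$. □

The corresponding lower bound reduces selection to a test between two distributions.

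*Proof of Theorem 6.* Fix $f\in\mathcal F_j$ and $g\in\mathcal F_k$, and put
$$\eta=\min\big\{1,\min\{\epsilon_l:f,g\in\mathcal F_l\}\big\},\qquad \kappa=\frac{a-1}{4a^2},\qquad s=\kappa\sqrt\eta,\qquad\theta=\frac{\sqrt\tau}3.$$
Note that $\tau\le\eta$. It suffices to show that $\max\{r_j,r_k\}\ge2s\theta$, and then to take the supremum over $f$ and $g$. If $f=g$, this holds because $\sqrt{\eta\tau}\le\eta\le\epsilon_j$. So suppose $f\ne g$.

Let $Z\in\{-1,1\}$ have mean $\theta$ or $-\theta$. Define $\ell_f(z)=s(1+z)$ and $\ell_g(z)=s(1-z)$, and give every other element the constant loss $1$. We check that both distributions satisfy the hypotheses. Classes that miss $\{f,g\}$ are trivial.

In a class that meets $\{f,g\}$, each element outside $\{f,g\}$ has $\rho,\hat\rho\in[1-2\kappa,1]\subseteq[1/a,1]$. Its variance in (4) is at most $\kappa^2\le1-2\kappa$. So it satisfies (1), (2) and (4).

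In a class that contains both $f$ and $g$, the worse of the two has $\rho=2s\theta$, and its variance is at most $4s^2\le\eta$. By Hoeffding's inequality, the sample mean of $Z$ is within $2\sqrt\tau$ of $\mathbf EZ$ with probability at least $1-2\delta^2\ge1-\delta$. On that event,
$$|\hat\rho-\rho|\le4s\sqrt\tau\le4\kappa\eta\le\eta/a,$$
which implies (1) and (2) in all such classes.

Suppose that $\max\{r_j,r_k\}<2s\theta$. Then under each distribution, the estimator must return the better of $f$ and $g$ with probability at least $1-2\delta$. This gives a test whose two error probabilities sum to at most $4\delta$. The Kullback–Leibler divergence between the two laws of the sample is
$$\mathrm{KL}=n\theta\log\frac{1+\theta}{1-\theta}\le3n\theta^2=\tfrac13\log(1/\delta).$$
By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2\ge\delta^{1/3}/2$. This exceeds $4\delta$ when $\delta\le1/25$, a contradiction. □

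It remains to treat convex classes.

*Proof of Corollary 7.* We use Theorem 3 of Bartlett (2008). For such a loss and class, and any $x>0$, it states that with probability at least $1-e^{-x}$, (1) and (2) hold on $\mathcal F_k$ with $a=2$ and error bound $c'(x+d_k\log(n/d_k))/n$. Here $c'$ depends only on $\ell$. We need this only for $d_k\le n/3$, since (1) and (2) are trivial when $\epsilon_k\ge3$.

Take $x=n\tau_k=(A+2)\log n$ and $\epsilon_k=c''d_k\log n/n$, where $c''\ge\max\{9,A+2\}$ is sufficiently large. Then $\sum_ke^{-n\tau_k}\le1/(2n)$, and (1) and (2) hold for all $k$ with probability at least $1-1/(2n)$.

For $f\in\mathcal F_k$, convexity of the class gives $R((f+f_k^*)/2)\ge R_k$. Hence
$$R(f)-R_k\ge2\mu\,\mathbf E\big(f(X)-f_k^*(X)\big)^2,$$
and (4) holds with $B=\max\{1,L^2/(2\mu)\}$.

Finally, let $d=\max\{d_j,d_k\}$. Then $\epsilon_{jk}\le Ac''d^2\log n/n$. This holds by hypothesis if $d\le\sqrt n$, and otherwise because the right side exceeds $1$. Since $\tau_j+\tau_k\le2c''\log n/n$, condition (5) holds with $r_k=\sqrt{2A}\,\epsilon_k$. Now apply Theorem 5(ii) with $\delta=1/(2n)$. □

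*Proof of Theorem 8.* Let $\kappa\le1/4$ be a small positive constant, and put $s=\kappa\sqrt{D/n}$ and $\theta=\kappa/\sqrt n$. Let $\mathcal F_1$ and $\mathcal F_2$ consist of the constant functions $1/2+s$ and $1/2-s$ respectively. Let $X$ be uniform on $\{1,\dots,D\}$, and let $Y$ be an independent Bernoulli variable with mean $1/2+\theta$ or $1/2-\theta$. The risks of the two constants exceed the Bayes risk by $(s-\theta)^2$ and $(s+\theta)^2\le4s^2$. They differ by $4s\theta=4\kappa^2\sqrt D/n$.

We first show that $\hat f_3$ is usually worse than both constants. Call a point $x$ *accurate* if $|\hat f_3(x)-\mathbf EY|\le3s$. By Chebyshev's inequality, the number $N$ of observations at $x$ lies in $[n/(2D),2n/D]$ except with probability $4D/n$. Given such an $N$, the variable $N\hat f_3(x)$ is binomial with success probability in $[1/4,3/4]$, so each of its values has probability $O(N^{-1/2})$. Accuracy confines it to at most $6sN+1$ values. Therefore $x$ is accurate with probability $O(\kappa+\sqrt{D/n})$, with a universal implied constant.

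If $\kappa$ and $D/n$ are small enough, Markov's inequality shows that, with probability at least $7/8$, at most half the points are accurate. In that case, the risk of $\hat f_3$ exceeds the Bayes risk by at least $9s^2/2$.

By Pinsker's inequality, the total variation distance between the two laws of the sample is $O(\kappa)$, and so is at most $1/2$ for small $\kappa$. Under one of the two laws, then, the method selects the better singleton with probability at most $3/4$. Under that law, with probability at least $1/8$, the risk of its output is at least $\min\{R_1,R_2\}+4\kappa^2\sqrt D/n$. □

## References

Agarwal, A., Bartlett, P. L., and Duchi, J. C. (2012). Oracle inequalities for computationally adaptive model selection. arXiv:1208.0129.

Arlot, S. and Bartlett, P. L. (2011). Margin-adaptive model selection in statistical learning. *Bernoulli*, 17(2):687–713.

Arlot, S. and Massart, P. (2009). Data-driven calibration of penalties for least-squares regression. *Journal of Machine Learning Research*, 10:245–279.

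Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems 20*.

Bartlett, P. L. (2008). Fast rates for estimation error and oracle inequalities for model selection. *Econometric Theory*, 24(2):545–552. Theorem numbers refer to the version of July 9, 2007.

Bartlett, P. L., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537.

Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics*, 40(3):1878–1905.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34(6):2593–2656.

Koltchinskii, V. (2011). *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Lecture Notes in Mathematics 2033. Springer.

Lecué, G. (2007). Suboptimality of penalized empirical risk minimization in classification. In *Learning Theory*, Lecture Notes in Computer Science 4539, pages 142–156. Springer.

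Lecué, G. and Mendelson, S. (2012). General nonexact oracle inequalities for classes with a subexponential envelope. *Annals of Statistics*, 40(2):832–860.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Annals of Statistics*, 42(1):211–224.

Lee, W. S., Bartlett, P. L., and Williamson, R. C. (1998). The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44(5):1974–1980.

Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. *Annals of Statistics*, 39(2):731–771.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
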